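\documentclass[12pt,oneside]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\title{A necessary and sufficient condition for the existence of the likelihood for stochastic differential equations driven by fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a continuously observed scalar equation with additive fractional Brownian noise of any Hurst index $H\in(0,1)$. For a class of drifts containing all continuous functions of linear growth, and many discontinuous and distributional drifts, we prove that two drifts give equivalent laws if and only if their difference lies in $W^{1-1/(2H),2}_{\loc}(\R)$. We also find the Lebesgue decomposition: the laws are equivalent on the paths that avoid the points where this regularity fails, and singular on all other paths.
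\end{abstract}

\section{Introduction}
Suppose that we observe a whole path of the solution to
\begin{equation}\label{SDE}
X_t=x+\int_0^tb(X_u)\,du+\varepsilon B_t,\qquad t\in[0,T],
\end{equation}
where $B$ is a fractional Brownian motion with Hurst index $H\in(0,1)$, and $x\in\R$, $\varepsilon>0$ and $H$ are known. Likelihood inference on the drift starts from the density of the law $P_1$ for a drift $b_1$ with respect to the law $P_0$ for a drift $b_0$. Our purpose is to decide exactly when this density exists. Under the assumptions of Section 2, the answer is
\begin{equation}\label{iff}
P_0\sim P_1\quad\Longleftrightarrow\quad b_1-b_0\in W^{1-\frac1{2H},\,2}_{\loc}(\R).
\end{equation}
When the condition fails, the laws separate at the moment when the path first touches a point at which it fails.

For $H=1/2$ the condition reads $b_1-b_0\in L^2_{\loc}$, and for function drifts the result is classical (see Liptser and Shiryaev \cite{LS}, Engelbert and Schmidt \cite{ES} and Cherny and Urusov \cite{CU}). It rests on the Markov property and on the fact that the squared Cameron--Martin norm of $\int_0^\cdot f(X_t)dt$ is $\int f(y)^2L_T(y)dy$, where $L$ is the local time. Both tools are lost when $H\ne1/2$.

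In the fractional case, the Girsanov likelihood underlies the work of Kleptsyna and Le Breton \cite{KL}, Tudor and Viens \cite{TV}, Liu, Nualart and Tindel \cite{LNT} and Chiba \cite{Chiba}. Several sufficient conditions for its existence are known. Nualart and Ouknine \cite{NO} treat measurable drifts for $H<1/2$ and H\"older drifts of order $\alpha>1-1/(2H)$ for $H>1/2$. Catellier and Gubinelli \cite{CG} extend the latter condition to negative $\alpha$; see also \cite{GG}. Mishura and Nualart \cite{MN} allow jumps for a restricted range of $H>1/2$, Han and Schied \cite{HS} give a pathwise criterion, and Butkovsky, L\^e and Matsuda \cite{BLMa} treat $L^p$ drifts for $H<1/2$. As far as we know, no matching necessary condition was available for any $H\neq1/2$. Moreover, \eqref{SDE} can be well posed far below the regularity $1-1/(2H)$ \cite{BM,Lag}. Our theorem also compares two such equations when neither is equivalent to the noise.

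For small noise and smooth drifts $b(\cdot,\theta)$, Nakajima and Shimizu \cite{NS} proved asymptotic normality of the maximum likelihood estimator. Their information matrix $\Gamma_H$ is computed along the noiseless trajectory and involves $H-1/2$ derivatives of $\partial_\theta b$. By \eqref{iff}, a different exponent governs the experiment at every positive noise level. The reason is that the path turns a spatial frequency $\xi$ into a temporal frequency $|\xi|^{1/H}$, and $(H-1/2)/H=1-1/(2H)$. In particular, for $H>1/2$ there are models in which $\Gamma_H$ is finite and positive but all the laws are mutually singular.

Section 2 states the assumptions and the results, and Section 3 contains the proofs. The main step is a replacement for the occupation formula: at each dyadic scale, the Cameron--Martin norm is close, in operator norm, to a square function of $f$ integrated against the local time.

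\section{Main results}
We work on filtered probability spaces satisfying the usual conditions, with $B_t=\int_0^tK(t,u)dW_u$, where $W$ is an $(\cF_t)$-Brownian motion and $K$ is the usual Volterra kernel \cite[Section 5.1]{Nua}. The Cameron--Martin space $\cH$ consists of the paths $KQ=\int_0^\cdot K(\cdot,u)Q_udu$ with $Q\in L^2[0,T]$, and $\|KQ\|_\cH=\|Q\|_{L^2}$. Put
\[
s=1-\frac1{2H},\qquad \rho_*=\frac12-s=\frac{1-H}{2H},\qquad \gamma_*=\frac{1+H}2=1-H\rho_* .
\]
We write $\cW^\sigma=W^{\sigma,2}(\R)$, with $\|f\|_\sigma^2=\int(1+\xi^2)^\sigma|\hat f(\xi)|^2d\xi$ and the unitary Fourier transform. Further, $\cC^\alpha=B^\alpha_{\infty,\infty}(\R)$, and $[\,\cdot\,]_\gamma$ is the $\gamma$-H\"older seminorm in time.

Call $X=x+\psi+\varepsilon B$ \emph{regular} if $\psi$ is adapted, $\psi_0=0$, and $[\psi]_\gamma<\infty$ a.s.\ for every $\gamma<\gamma_*$. We show after Lemma \ref{loc} that a regular process has local times $L_t(y)$, with $t\mapsto L_t$ continuous in $\cC^\rho$ for every $\rho<\rho_*$. They have compact support, so we may define
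\[
A^f_t=\langle f,L_t\rangle,\qquad f\in\mathcal D:=\bigcup_{\rho<\rho_*}\cW^{-\rho}_{\loc}.
\]
Note that $\cW^s_{\loc}\subset\mathcal D$, and that $A_t^f=\int_0^tf(X_u)du$ if $f$ is also locally integrable. A \emph{solution} with drift $b\in\mathcal D$ is a regular process with $\psi=A^b$. For locally bounded $b$ this is the usual notion of a weak solution.

\begin{assumption}\label{A1}
We have $b=\bar b+\tilde b$, where $\bar b$ is measurable with $|\bar b(y)|\le c(1+|y|)$, and $\tilde b$ is a distribution such that, for some $0<\rho<\rho_*$ and $0<\beta\le\rho_*$,
\[
\bigl|\langle\tilde b,g((\cdot-y)/r)\rangle\bigr|\le c\,r^{1-\beta}\|g\|_\rho,\qquad y\in\R,\quad 0<r\le1,\quad g\in C_c^\infty(-1,1).
\]
\end{assumption}
By scaling and Sobolev embedding, $\tilde b$ may be any element of $\cC^\alpha$ with $\alpha>-\rho_*$, any element of $\cW^s$, or, if $H\le1/3$, any finite signed measure. Solutions exist under Assumption \ref{A1}, by Lemma \ref{apriori}.

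\begin{assumption}\label{A2}
All solutions with drift $b$ have the same law.
\end{assumption}
Remark \ref{uniq} verifies this in the main cases. Given two drifts $b_0,b_1$, put $f=b_1-b_0$ and
\begin{align*}
S&=\{y\in\R:\ f\notin\cW^s_{\loc}(O)\text{ for every open }O\ni y\},\\
D&=\{X\in C[0,T]:\ X_t\notin S\text{ for all }t\in[0,T]\}.
\end{align*}
The set $S$ is closed. Our main result is the following.

\begin{theo}\label{main}
Let $H\in(0,1)$ and $\varepsilon,T>0$. Let $b_0,b_1$ satisfy Assumption \ref{A1}, and let $P_0,P_1$ be laws of solutions with these drifts.
\begin{enumerate}
\item[(i)] The restrictions of $P_0$ and $P_1$ to $D^c$ are mutually singular.
\end{enumerate}
Suppose in addition that $b_0$ satisfies Assumption \ref{A2}.
\begin{enumerate}
\item[(ii)] The restrictions to $D$ are equivalent. On $D$ we have $A^f\in\cH$ a.s., and
\begin{equation}\label{LR}
\frac{dP_1}{dP_0}=\exp\Bigl(\int_0^TQ_t\,dW^0_t-\frac12\int_0^TQ_t^2\,dt\Bigr),\qquad Q=\varepsilon^{-1}K^{-1}A^f,
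\end{equation}
where $W^0$ is the driving Brownian motion under $P_0$.
\item[(iii)] $P_0\sim P_1\iff P_0\ll P_1\iff b_1-b_0\in\cW^s_{\loc}(\R)$. Moreover, $P_0\perp P_1\iff x\in S$.
\end{enumerate}
\end{theo}

Thus, in a model $\{b(\cdot,\theta)\}$ satisfying both assumptions, the likelihood relative to $\theta_0$ exists exactly when all the differences $b(\cdot,\theta)-b(\cdot,\theta_0)$ lie in $\cW^s_{\loc}$. For smooth drifts, \eqref{LR} is the likelihood ratio used in \cite{NS,TV}. Theorem \ref{main} rests on a pathwise result, in which the exceptional null set does not depend on $f$.

\begin{theo}\label{path}
Let $X$ be regular. With probability one the following hold.
\begin{enumerate}
\item[(i)] There is $C(\omega)<\infty$ such that $\|A^f\|_\cH\le C(\omega)\|f\|_s$ for all $f\in\cW^s$.
\item[(ii)] If $f\in\mathcal D$ and $A^f\in\cH$, then $f\in\cW^s_{\loc}(\{y:L_T(y)>0\})$.
\end{enumerate}
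\end{theo}
For comparison, Hinz, T\"olle and Viitasaari \cite{HTV} give sufficient conditions for Sobolev regularity of $f(X)$ when $f$ has bounded variation.

\begin{remark}\label{uniq}
A drift satisfying Assumption \ref{A1} also satisfies Assumption \ref{A2} in each of the following cases.

(a) \emph{$b$ is continuous.} Let $P,P'$ be two solution laws. Since $t\mapsto t$ belongs to $\cH$, Girsanov's theorem gives solution laws $P'_\lambda$ for the drifts $b+\lambda$ that converge to $P'$ in total variation as $\lambda\downarrow0$. Couple $P$ and $P'_\lambda$ so that they have the same $B$. The strict comparison theorem for ordinary differential equations orders the two paths. Hence $P$ is stochastically dominated by $P'$, and $P=P'$ by symmetry.

(b) \emph{$b\in\cW^s_{\loc}$.} Formula \eqref{LR} with $b_0=0$ determines the law.

(c) \emph{$H\le1/2$ and $b\in\cC^\alpha$ with $\alpha>-\rho_*$.} Butkovsky and Mytnik \cite[Theorem 2.9]{BM} prove uniqueness in law among solutions with $\|\psi_t-\psi_u\|_{L^m}\le C_m|t-u|^{\gamma_*}$ for all $m\ge2$. They define the drift term by smooth approximation, which gives $A^b$ for a regular process. The moment bound follows from Lemma \ref{apriori}(b) with $\beta<\rho_*$.
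\end{remark}

\begin{example}
Take $b_0=0$. If $b_1$ has linear growth and locally bounded variation, then $P_0\sim P_1$ for every $H$, because $s<1/2$. If $b_1(y)=|y|^{-a}$ with $0<a<1$, the laws are equivalent for $a<\rho_*$. For $a=\rho_*$ they are equivalent on the paths avoiding $0$ and singular on the others. The same two alternatives hold for $b_1=\delta_0$, with $H<1/3$ and $H=1/3$ respectively.
\end{example}

\begin{example}
The lacunary series $f(y)=\sum_{k\ge0}2^{-ks}\cos(2^ky)$ belongs to $\cC^s$ and has $S=\R$. So the sufficient condition $\alpha>1-1/(2H)$ of \cite{NO,CG} cannot be extended to its endpoint. Now let $H>1/2$ and $b(\cdot,\theta)=1+\theta f$ with $|\theta|<1/\|f\|_\infty$, and let $x_t$ be the noiseless trajectory. Since $f(x_t)$ is H\"older of order $s>H-1/2$, the information $\Gamma_H=\|\int_0^\cdot f(x_t)dt\|_\cH^2$ is finite and positive. Nevertheless, distinct values of $\theta$ give singular laws for every $\varepsilon,T>0$.
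\end{example}

\section{Proofs}
An affine change of time and space reduces everything to $x=0$ and $\varepsilon=T=1$.

\begin{notation}
We write $\lesssim$ for an inequality up to a deterministic constant, and $g^{(\lambda)}=\lambda^{-1}g(\cdot/\lambda)$. Let $w(y)=(1+|y|)^{-2}$, and let $p$ be a smooth probability density supported in $(-1,1)$. Let $\phi$ be a real even Schwartz function whose Fourier multiplier is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For an interval $I=[a,a+\tau]$ and a path $\varphi$, put
\[
r=\tau^H,\qquad \varphi^I_t=(\varphi_{a+\tau t}-\varphi_a)/r,\quad t\in[0,1].
\]
Let $h=1_{[0,1/2)}-1_{[1/2,1)}$ and $h_I=h((\cdot-a)/\tau)$. Finally, $\mathcal I_n$ is the set of dyadic subintervals of $[0,1]$ of length $2^{-n}$, and $\bar H=\max(H,1/2)$.
\end{notation}

We begin with some facts about the noise.

\begin{lemm}\label{gauss}
(a) $K(t,u)\ge c(t-u)^{H-1/2}$ for some $c>0$.

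(b) For continuous $\varphi$ with $\varphi_0=0$, with both sides infinite if $\varphi\notin\cH$,
\[
\|\varphi\|_\cH^2\asymp\varphi_1^2+\sum_{n\ge0}\sum_{I\in\mathcal I_n}|I|^{-2H}\Bigl(\int h_I\,d\varphi\Bigr)^2 .
\]

(c) For $q$ consecutive intervals $I$ of equal length, and for $1\le n_0\le N$ and $t\le1-2^{-n_0}$,
\[
\sum_I\|\varphi^I\|_\infty\lesssim q^{\bar H}\|\varphi\|_\cH,\qquad
\sum_{n=n_0}^N\|\varphi^{[t,t+2^{-n}]}\|_\infty\lesssim N^{1/2}\|\varphi\|_\cH .
\]

(d) If $I=[a,a+\tau]$ and $0<v\le a$, the law of $B_a$ given $\cF_{a-v}$ and $B^I$ is Gaussian with variance at least $cv^{2H}$.
\end{lemm}
\begin{proof}
(a) For $H>1/2$ we have $K(t,u)=c\int_u^t(v-u)^{H-3/2}(v/u)^{H-1/2}dv$, and $v/u\geq1$. For $H\le1/2$,
\[
K(t,u)=c\Bigl[(t/u)^{H-1/2}(t-u)^{H-1/2}+(\tfrac12-H)u^{1/2-H}\int_u^tv^{H-3/2}(v-u)^{H-1/2}dv\Bigr].
\]
Bound $(v-u)^{H-1/2}$ from below by $(t-u)^{H-1/2}$ and integrate.

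(b) The norm $\|\varphi\|_\cH$ is the supremum of $\int g\,d\varphi$ over step functions $g$ on $[0,1]$ with $E(\int g\,dB)^2\le1$, and dyadic step functions suffice. The spectral representation gives
\[
E\Bigl(\int g\,dB\Bigr)^2=c\int|\xi|^{1-2H}|\hat g(\xi)|^2d\xi\asymp\|g\|_{1/2-H}^2 .
\]
For $|\sigma|<1/2$, the Haar characterization of $\cW^\sigma$ \cite[Chapter 2]{Tri} states that $\|c_01_{[0,1]}+\sum c_Ih_I\|_\sigma^2\asymp c_0^2+\sum|I|^{1-2\sigma}c_I^2$. Take $\sigma=1/2-H$ and use duality.

(c) Each sum has the form $\int g\,d\varphi$, where $g$ selects one signed and normalized increment from each interval. So it suffices to bound the variance of $\int g\,dB$. In the first sum the covariance of the $i$th and $j$th terms is $O((1+|i-j|)^{2H-2})$, and it vanishes for $i\ne j$ if $H=1/2$. In the second it is $O(2^{-|i-j|\min(H,1-H)})$.

(d) Let $\varphi$ be $0$ on $[0,a-v]$, $1$ on $[a,1]$, and linear in between. Then $\|\varphi\|_\cH^2\lesssim\int|\xi|^{2H-1}|\widehat{\varphi'}|^2d\xi\lesssim v^{-2H}$. Subtract from $B_a$ any linear combination of values of $B$ before $a-v$ and increments after $a$. The resulting linear functional equals $1$ at $\varphi$, so its variance is at least $\|\varphi\|_\cH^{-2}$. The rest of $\cF_{a-v}$ is irrelevant, since $W$ is an $(\cF_t)$-Brownian motion.
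\end{proof}

We also use Gaussian concentration: if $|\Psi(\omega+\varphi)-\Psi(\omega)|\le\sigma\|\varphi\|_\cH$ for all $\omega,\varphi$, then $P(|\Psi(B)-E\Psi(B)|>u)\le2e^{-u^2/(2\sigma^2)}$.

The next lemma constructs the local time. Freezing the drift and passing to martingale differences is the mechanism of L\^e's stochastic sewing lemma \cite{Le}, which was applied to local times of perturbed fractional Brownian motion in \cite{BLMy}.

\begin{lemm}\label{loc}
Let $H<\gamma<\gamma_*$ and $0<\rho<\gamma/H-1$. Let $\psi,G$ be continuous adapted processes on $[0,1]$ with $[\psi]_\gamma\le M$. Suppose that for $u<t$ the law of $G_t$ given $\cF_u$ is Gaussian with variance at least $c(t-u)^{2H}$. Then the occupation measure $\mu$ of $Y=\psi+G$ satisfies $E\|\mu\|_{\cC^\rho}^m\le C(H,\gamma,\rho,M,c,m)$ for all $m\ge2$.
\end{lemm}
\begin{proof}
Let $\tn{\cdot}_m$ be the norm of $L^m(\Omega\times\R)$. Put $\lambda=2^{-j}$, $a_j=\tn{\phi^{(\lambda)}*\mu}_m$ and $V=w^{(\lambda)}*\mu$. If $\vartheta$ is a probability density with spectrum in $[-1,1]$, then $w\lesssim w*\vartheta=w*\vartheta*\phi$. Hence $\tn V_m\lesssim a_j$. Also $\tn V_1\lesssim1$, so $\tn V_{m/2}\lesssim1+a_j$.

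Let $\Delta=\phi^{(1/2)}-\phi$, whose spectrum lies in $1\le|\xi|\le4$. Let $v=1/\lceil\lambda^{-(1-\delta)/H}\rceil$, with $\delta>0$ so small that $v^\gamma\le\lambda$. For $1\le k<1/v$ set
\[
Z_k(y)=\int_{kv}^{(k+1)v}\Delta^{(\lambda)}(y-\psi_{(k-1)v}-G_t)\,dt .
\]
The difference between $\Delta^{(\lambda)}*\mu$ and $\sum_kZ_k$ consists of the integral over $[0,v]$, of norm $O(v/\lambda)$, and an error bounded by $C(v^\gamma/\lambda)V$. Moreover $|Z_k|\lesssim v/\lambda$ and $\sum|Z_k|\lesssim V$, so $\sum Z_k^2\lesssim(v/\lambda)V$.

Conditioning on $\cF_{(k-1)v}$ convolves $\Delta^{(\lambda)}$ with a Gaussian of variance at least $cv^{2H}$. Thus $\tn{E[Z_k|\cF_{(k-1)v}]}_m\lesssim\lambda^{-1}\exp(-c'\lambda^{-2\delta})$. Burkholder's inequality, applied to even and odd $k$ separately, now gives
\[
\tn{\Delta^{(\lambda)}*\mu}_m\lesssim\bigl(v^\gamma/\lambda+(v/\lambda)^{1/2}\bigr)(1+a_j)\lesssim2^{-j\rho'}(1+a_j).
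\]
Here $\rho'>\rho$ if $\delta$ is small, because $\rho<\gamma/H-1<\rho_*$. Therefore $1+a_{j+1}\le(1+C2^{-j\rho'})(1+a_j)$. As $a_0\lesssim1$, the sequence $a_j$ is bounded. Bernstein's inequality costs a factor $2^{j/m}$ in passing to the supremum over $y$, and taking $m$ large completes the proof.
\end{proof}

Let $X=\psi+B$, with $[\psi]_\gamma\le M$ on $I=[a,a+\tau]$. By Lemma \ref{gauss}(a), Lemma \ref{loc} applies to $X^I$. If $\ell_I$ is its occupation density, the local time of $X$ on $I$ satisfies
\begin{equation}\label{scale}
L_I(y)=\frac\tau r\,\ell_I\Bigl(\frac{y-X_a}r\Bigr),\qquad E\|\ell_I\|_{\cC^\rho}^m\le C .
\end{equation}
Since $1-H-H\rho>0$, Kolmogorov's criterion shows that $t\mapsto L_t$ is continuous in $\cC^\rho$ when $[\psi]_\gamma\le M$ on $[0,1]$, with bounds on all moments of $\sup_t\|L_t\|_{\cC^\rho}$.

For a general regular process, stop $\psi$ when its running $\gamma$-H\"older seminorm reaches $M$. The resulting process equals $X$ on $\{[\psi]_\gamma<M\}$. So we may assume $[\psi]_\gamma\le M$ when proving almost sure statements. It also follows that $\sup_t\|L_t\|_{\cC^\rho}$ is tight over any family of regular processes for which $[\psi]_\gamma$ is tight.

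\begin{notation}
Until the end of the proof of Lemma \ref{pos}, fix $\gamma<\gamma_*$ and $\max(0,-s)<\rho<\rho'<\gamma/H-1$, and assume $[\psi]_\gamma\le M$. Put $\rho_0=\min(\rho,1/2)$, $L=L_1$, $\tau=2^{-n}$ and $r=\tau^H$. The letter $\eta$ denotes a positive exponent which may decrease from line to line.

For random $U$ and deterministic $v$ depending on $n$, we write $U\preceq v$ if $\|U\|_{L^m}\le C_{m,\kappa}2^{\kappa n}v$ for all $m$ and $\kappa>0$, uniformly in any other indices. This relation is stable under products and under maxima over $2^{Cn}$ indices. For a single sequence it implies $\sup_n2^{-\kappa n}|U|/v<\infty$ a.s.
\end{notation}

For $I=[a,a+\tau]\in\mathcal I_n$ put $z_I=X_a/r$, and let $\nu_I$ be the density of the image of $h(t)dt$ under $X^I$. Then $\int\nu_I=0$. By \eqref{scale}, applied to the two halves of $I$,
\[
R:=1+\|X\|_\infty+\|L\|_{\cC^{\rho'}}+\max_{I\in\mathcal I_n}\bigl(\|B^I\|_\infty+\|X^I\|_\infty+\|\nu_I\|_{\cC^{\rho'}}\bigr)\preceq1 .
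\]
If $z_I\in[y,y+1]$, then $X$ spends all of $I$ in $[r(y-R),r(y+1+R)]$. The occupation formula therefore gives, for all $y\in\R$ and $q\ge1$,
\begin{equation}\label{count}
\#\{I:z_I\in[y,y+1]\}\lesssim R^2\,\frac r\tau,\qquad \frac\tau r\sum_{I\in\mathcal I_n}w^{(q)}(y-z_I)\lesssim R^2 .
\end{equation}

We next prove a law of large numbers over the visits to a given level. A related quantitative approximation of local time, by level crossings, is proved in \cite{DLMP}.

\begin{lemm}\label{lln}
Let $F:C[0,1]\times\R\to[-1,1]$ vanish for $|z|>1+\|\omega\|_\infty$. Suppose that $F$ and $\Phi(\omega)=\int F(\omega,z)dz$ are $1$-Lipschitz. Then, uniformly in $F$ and $y$,
\[
\Bigl|\frac\tau r\sum_{I\in\mathcal I_n}F(B^I,y-z_I)-L(ry)E\Phi(B)\Bigr|\preceq2^{-\eta n}.
\]
\end{lemm}
\begin{proof}
Let $q=2^{\lfloor\delta n\rfloor}$ and $N=\lceil q^{2/H}\rceil$, with $\delta>0$ small. Write $F=F_1+F_2$, where $F_1=F*\phi^{(q)}$ in the variable $z$.

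\emph{High frequencies.} Both $F_2(B^I,\cdot)$ and its derivative are bounded by $CR^3(w+w^{(q)})$. The first $N$ intervals contribute $O(N\tau/r)$. For the others, replace $z_I$ by $\tilde z_I=(\psi_{a-N\tau}+B_a)/r$. By \eqref{count}, the error is $\preceq N^\gamma\tau^{\gamma-H}$, and $Z_I=F_2(B^I,y-\tilde z_I)$ satisfies $\sum Z_I^2\preceq r/\tau$.

Given $\cF_{a-N\tau}$ and $B^I$, the variable $\tilde z_I$ is Gaussian with variance at least $cN^{2H}\ge cq^4$, by Lemma \ref{gauss}(d). The spectrum of $F_2(\omega,\cdot)$ lies in $|\xi|\ge1/q$, and its $L^1$ norm is $\lesssim1+\|\omega\|_\infty$. Hence $|E[Z_I|\cF_{a-N\tau}]|\preceq e^{-c'q^2}$. Split the intervals into residue classes modulo $N+1$. In each class the centred $Z_I$ are martingale differences, so Burkholder's inequality gives $\frac\tau r|\sum Z_I|\preceq N(\tau/r)^{1/2}$.

\emph{Low frequencies.} The support condition gives
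\[
|F_1(B^I,z)-\Phi(B^I)\phi^{(q)}(z)|\lesssim R^4q^{-1}w^{(q)}(z).
\]
Group the intervals into blocks $J$ of $q$ consecutive ones. Since $\max_J\osc_JX/r\preceq q^H$, the sum $\frac\tau r\sum_IF_1(B^I,y-z_I)$ equals
\[
\sum_J\Bigl(\frac1q\sum_{I\subset J}\Phi(B^I)\Bigr)\frac1r\int_J\phi^{(q)}(y-X_t/r)\,dt
\]
up to an error $\preceq q^{H-1}$. By Lemma \ref{gauss}(c) and Gaussian concentration, the averages in parentheses differ from $E\Phi(B)$ by $\preceq q^{\bar H-1}$, simultaneously for all $J$. Finally, $r^{-1}\int_0^1|\phi^{(q)}(y-X_t/r)|dt\lesssim R$ and
\[
\frac1r\int_0^1\phi^{(q)}(y-X_t/r)\,dt=(\phi^{(qr)}*L)(ry)=L(ry)+O\bigl(R(qr)^{\rho_0}\bigr).
\]
As $\gamma>H$ and $\tau/r=\tau^{1-H}$, every error is $\preceq2^{-\eta n}$ when $\delta$ is small.
\end{proof}

Define the vector $T_nf=(r^{-1}\int h_I\,dA^f)_{I\in\mathcal I_n}$, with Euclidean norm $|T_nf|$. By Lemma \ref{gauss}(b),
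\begin{equation}\label{CM}
\|A^f\|_\cH^2\asymp|A_1^f|^2+\sum_{n\ge0}|T_nf|^2 .
\end{equation}
Let $B'$ be an auxiliary fractional Brownian motion, with expectation $E'$. For $f\in L^2$ put
\[
e_nf(y)=E'\Bigl(\int_0^1h(t)f(y+rB'_t)\,dt\Bigr)^2,\qquad \cE_n(f)=\int L(y)\,e_nf(y)\,dy .
\]
By Plancherel's theorem,
\begin{equation}\label{symbol}
\int e_nf\,dy=\int\mathfrak m(r\xi)|\hat f(\xi)|^2d\xi,\qquad
\mathfrak m(\xi)=\iint h(t)h(u)e^{-\xi^2|t-u|^{2H}/2}dt\,du .
\end{equation}
The function $\mathfrak m$ is continuous and $\mathfrak m(\xi)\lesssim\min(\xi^2,|\xi|^{-1/H})$. It is positive for $\xi\ne0$, because $e^{-c|t|^{2H}}$ is the characteristic function of a strictly positive stable density. The following lemma is the replacement for the occupation formula.

\begin{lemm}\label{key}
Almost surely, for every $\kappa>0$ there is $C(\omega)$ such that, for all $n$,
\begin{align}
r^{2s}|T_nf|^2&\le C2^{\kappa n}\int\min(|r\xi|^2,|r\xi|^{-2\rho})|\hat f(\xi)|^2d\xi,&&f\in\cW^{-\rho},\label{crude}\\
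\bigl|r^{2s}|T_nf|^2-\cE_n(f)\bigr|&\le C2^{-\eta n}\|f\|_0^2,&&f\in L^2.\label{fine}
\end{align}
\end{lemm}
\begin{proof}
Put $g=r^{1/2}f(r\,\cdot)$. We have $(T_nf)_I=\frac\tau r\langle f(r\,\cdot),\nu_I(\cdot-z_I)\rangle$ and $r^{2s}=r^2/\tau$. Hence
\begin{equation}\label{form}
r^{2s}|T_nf|^2=\frac\tau r\sum_I\langle g,\nu_I(\cdot-z_I)\rangle^2 .
\end{equation}
Let $\pi_I$ be any functions supported in $[-R,R]$, and let $\sigma\geq0$. By \eqref{count}, a unit interval meets the supports of $O(R^3r/\tau)$ of the functions $\pi_I(\cdot-z_I)$. A squared Sobolev norm is equivalent to the sum of the squared norms of the pieces in a smooth partition of unity at unit scale. Thus $\|\sum c_I\pi_I(\cdot-z_I)\|_\sigma^2\lesssim R^3(r/\tau)\sum c_I^2\|\pi_I\|_\sigma^2$, and by duality
\begin{equation}\label{overlap}
\frac\tau r\sum_I\langle u,\pi_I(\cdot-z_I)\rangle^2\lesssim R^3\max_I\|\pi_I\|_\sigma^2\,\|u\|_{-\sigma}^2 .
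\end{equation}
Since $\int\nu_I=0$, the primitive of $\nu_I$ is supported in $[-R,R]$, and its $\cW^{\rho+1}$ norm is $\lesssim R^C$. Apply \eqref{overlap} to these primitives, with $u=g'$ and $\sigma=\rho+1$. This proves \eqref{crude}.

As quadratic forms in $g$, the quantities \eqref{form} and $\cE_n(f)$ have the kernels
\begin{align*}
\cK(y,y')&=\frac\tau r\sum_I\nu_I(y-z_I)\nu_I(y'-z_I),\\
\cK'(y,y')&=E'\int L(rz)\nu'(y-z)\nu'(y'-z)\,dz,
\end{align*}
where $\nu'$ is the density of the image of $h(t)dt$ under $B'$. By \eqref{count} and Lemma \ref{loc}, both kernels are $\rho_0$-H\"older with constant $\lesssim R^C$, and
\begin{equation}\label{decay}
|\cK(y,y')|+|\cK'(y,y')|\lesssim R^C(1+|y-y'|)^{-4}(1+|ry|)^{-1}.
\end{equation}
Fix $y,y'$. Let $\lambda=2^{-\delta n}$ and $G(\omega,z)=\int_0^1h(t)p^{(\lambda)}(z-\omega_t)dt$. Since $G(X^I,\cdot)=p^{(\lambda)}*\nu_I$,
\[
|\nu_I(z)-G(B^I,z)|\lesssim\bigl(R\lambda^{\rho_0}+\lambda^{-2}\tau^{\gamma-H}\bigr)1_{\{|z|\le R\}} .
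\]
In $\cK'$ we may likewise replace $\nu'$ by $G(B',\cdot)$, and $L(rz)$ by $L(ry)$, at the cost $O(R(\lambda^{\rho_0}+r^{\rho_0}))$. For a small constant $c$, Lemma \ref{lln} applies to $F(\omega,z)=c\lambda^3G(\omega,z)G(\omega,z+y'-y)$. Together with \eqref{count} this gives, for small $\delta$,
\[
|\cK(y,y')-\cK'(y,y')|\preceq\lambda^{\rho_0}+r^{\rho_0}+\lambda^{-2}\tau^{\gamma-H}+\lambda^{-3}2^{-\eta n}.
\]
Choose $\delta$ so that the right side decays geometrically in $n$. Take the maximum over a grid of mesh $2^{-n}$ in $[-2^{3n},2^{3n}]^2$. Use the H\"older bound between grid points and \eqref{decay} outside the square. We obtain $\sup|\cK-\cK'|\preceq2^{-\eta n}$. Taking the geometric mean with \eqref{decay},
\[
\sup_{y,y'}(1+|y-y'|)^2|\cK(y,y')-\cK'(y,y')|\preceq2^{-\eta n/2}.
\]
Schur's test now gives \eqref{fine}, since $\|g\|_0=\|f\|_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{path}]
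Fix a path for which Lemma \ref{key} holds and $R=O(2^{\kappa n})$ for every $\kappa>0$. The rest of the argument is deterministic, and constants may depend on the path. Fix $\sigma_0\in(-\rho,s)$. With $\lambda=2^{-\delta n}$ and $0<\delta<H/2$, let
\[
\Pi_nu=(\phi^{(r\lambda)}-\phi^{(r/\lambda)})*u .
\]
Its multiplier is supported in $\lambda\le|r\xi|\le2/\lambda$ and equals $1$ on $2\lambda\le|r\xi|\le1/\lambda$. For $\sigma\in[\sigma_0,s]$ and $u\in\cW^\sigma$ we have $\|\Pi_nu\|_0\le C\lambda^{-|\sigma|}r^\sigma\|u\|_\sigma$, and \eqref{crude} gives
\[
r^s|T_n(u-\Pi_nu)|\le C2^{\kappa n}\lambda^{\min(1/2,\,\rho+\sigma_0)}r^\sigma\|u\|_\sigma .
\]
Apply \eqref{fine} to $\Pi_nu$, and choose first $\delta$ and then $\kappa$ small. We find $\eta_1\in(0,1/3)$, independent of $\sigma\in[\sigma_0,s]$, such that
\begin{equation}\label{master}
\bigl|r^s|T_nu|-\cE_n(\Pi_nu)^{1/2}\bigr|\le Cr^{\sigma+\eta_1}\|u\|_\sigma .
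\end{equation}

(i) Since $-1/H<2s<2$, we have $\sum_nr^{-2s}\mathfrak m(r\xi)\lesssim(1+\xi^2)^s$. Hence \eqref{master} with $\sigma=s$, \eqref{symbol} and the boundedness of $L$ give $\sum_n|T_nf|^2\le C\|f\|_s^2$. Also $|A_1^f|\le\|L\|_\rho\|f\|_s$. Now use \eqref{CM}.

(ii) Countably many choices of $\rho$ cover $\mathcal D$, so we may assume $f\in\cW^{\sigma_0}_{\loc}$. By \eqref{CM}, $\sum_n|T_nf|^2<\infty$. Let $O=\{L>0\}$, and suppose that $f\in\cW^\sigma_{\loc}(O)$ for some $\sigma\in[\sigma_0,s)$. We show that $f\in\cW^{\sigma'}_{\loc}(O)$ with $\sigma'=\min(s,\sigma+\eta_1/2)$. Finitely many such steps prove the claim.

Take $\chi,\tilde\chi\in C_c^\infty(O)$ with $\tilde\chi=1$ near $\supp\chi$, and put $u=\chi f$. As $Rr\to0$, for large $n$ we have
\[
(T_nu)_I-\chi(X_a)(T_nf)_I=\frac\tau r\bigl\langle(\tilde\chi f)(r\,\cdot),\pi_I(\cdot-z_I)\bigr\rangle,
\]
where $\pi_I(z)=(\chi(X_a+rz)-\chi(X_a))\nu_I(z)$. Here $\|\pi_I\|_\rho\le CrR^C$, and
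\[
\|r^{1/2}(\tilde\chi f)(r\,\cdot)\|_{-\rho}\le r^{\min(\sigma,0)}\|\tilde\chi f\|_\sigma .
\]
Since $\sigma<1/2$, \eqref{overlap} yields $r^s|T_nu|\le Cr^s|T_nf|+Cr^{\sigma+1/3}$. Thus, by \eqref{master},
\[
\cE_n(\Pi_nu)\le Cr^{2s}|T_nf|^2+Cr^{2\sigma+2\eta_1}.
\]
For some $d>0$, the function $L$ is bounded below by a positive constant on the $2d$-neighbourhood $O'$ of $\supp\chi$. The integral of $e_n(\Pi_nu)$ outside $O'$ decays faster than every power of $r$. Indeed, this is true of $P(r\|B'\|_\infty>d)$. It is also true of the $L^2$ norm of $\Pi_nu$ at distance more than $d$ from $\supp\chi$, because the kernels in $\Pi_n$ are Schwartz functions at scales between $r^{3/2}$ and $r^{1/2}$. Using \eqref{symbol} and the positivity of $\mathfrak m$, we conclude that for large $n$
\[
\int_{1\le|r\xi|\le2}|\hat u(\xi)|^2d\xi\le Cr^{2s}|T_nf|^2+Cr^{2\sigma+2\eta_1}.
\]
These annuli cover all large frequencies. Multiplying by $r^{-2\sigma'}$ and summing over $n$ gives $u\in\cW^{\sigma'}$.
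\end{proof}

Theorem \ref{path}(ii) detects $S$ only where the local time is positive. We therefore need to show that touching a level at a stopping time creates local time there, in spite of the memory of the noise.

\begin{lemm}\label{pos}
Let $X$ be regular and let $\zeta$ be a stopping time. Then $L_1(X_\zeta)>0$ a.s.\ on $\{\zeta<1\}$. Moreover, the law of $X_1$ has no atoms.
\end{lemm}
\begin{proof}
We may assume $\zeta\le1-2^{-n_0}$. Put $I_n=[\zeta,\zeta+2^{-n}]$ and
\[
\Psi_N(t)=\sum_{n=n_0}^N\|B^{[t,t+2^{-n}]}\|_\infty .
\]
For fixed $t$, this variable has mean $O(N)$ and, by Lemma \ref{gauss}(c), Gaussian concentration at scale $N^{1/2}$. Its maximum over a grid of mesh $4^{-N}$ therefore has mean $O(N)$. Moving to the nearest grid point changes it by at most $2N2^{NH}\sup_{|t-u|\le4^{-N}}|B_t-B_u|$, whose mean tends to zero. Hence $E\Psi_N(\zeta)\lesssim N$. So $\liminf_nE\|B^{I_n}\|_\infty<\infty$, and by Fatou's lemma
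\[
\liminf_nE\bigl[\|B^{I_n}\|_\infty\,\big|\,\cF_\zeta\bigr]<\infty\quad\text{a.s.}
\]
By the strong Markov property of $W$ and Lemma \ref{gauss}(a), $B_t^{I_n}$ is Gaussian given $\cF_\zeta$, with variance at least $ct^{2H}$. Along a subsequence depending on $\omega$, its conditional mean and variance are bounded. Along this subsequence its conditional density is at least $2c_1(\omega)>0$ on $[-1,1]$, for all $t\in[1/2,1]$.

For the same reasons, Lemma \ref{loc} applies to $X^{I_n}$, with the filtration $(\cF_{\zeta+2^{-n}t})$, conditionally on any event of $\cF_\zeta$ of positive probability. Thus $E[\|\ell_{I_n}\|_{\cC^\rho}^2|\cF_\zeta]\le C$. Compare $\ell_{I_n}(0)$ with $\int_0^1p^{(\lambda)}(B^{I_n}_t)dt$. Along the subsequence, for rational $\lambda\in(0,1)$,
\[
E[\ell_{I_n}(0)|\cF_\zeta]\ge c_1-C\lambda^{\rho_0}-C\lambda^{-2}2^{-n(\gamma-H)}.
\]
By the Cauchy--Schwarz inequality, the events $G_n=\{L_{I_n}(X_\zeta)>0\}$ satisfy $\limsup_nP(G_n|\cF_\zeta)>0$ a.s. They decrease to an event $G\in\cF_{\zeta+}=\cF_\zeta$. So $1_G=\lim_nP(G_n|\cF_\zeta)>0$ a.s., which proves the first claim.

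Finally, $X_1=y$ implies $|\psi_{1-v}+B_1-y|\le Mv^\gamma$. Conditioning on $\cF_{1-v}$ bounds the probability of this event by $Cv^{\gamma-H}$, which tends to zero with $v$.
\end{proof}

The last lemma collects what we need about the equation itself.

\begin{lemm}\label{apriori}
Let $b,b_0,b_1$ satisfy Assumption \ref{A1} with constants $c,\rho,\beta$, and let $X=\psi+B$ be regular.
\begin{enumerate}
\item[(a)] $[A^b]_\gamma<\infty$ a.s.\ for every $\gamma<\gamma_*$.
\item[(b)] If $X$ solves the equation with drift $b_0$ up to a stopping time and with drift $b_1$ afterwards, then $E[\psi]_{\gamma'}^m\le C(H,c,\rho,\beta,\gamma',m)$ for all $m$ and $\gamma'<1-H\beta$.
\item[(c)] If $\psi=A^b$ up to a stopping time $\zeta$, then some probability space carries a copy of $(X,W,\zeta)$ and a solution with drift $b$, driven by the same $W$, that equals $X$ up to $\zeta$. In particular, solutions exist.
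\item[(d)] Let $J$ be a compact interval and let $g$ be smooth with $|g|\le1$. There is $C_0$ such that, for all large $\Lambda$, any solution with drift $b+\Lambda g$ satisfies the following with probability at least $1/2$: whenever $X([u,t])\subset J$,
\[
\Bigl|X_t-X_u-\Lambda\int_u^tg(X_v)\,dv\Bigr|\le C_0(t-u)^{H/2}+\frac\Lambda2(t-u).
\]
\end{enumerate}
\end{lemm}
\begin{proof}
Choose $\gamma<\gamma_*$ and $\rho<\rho'<\gamma/H-1$. By \eqref{scale}, Assumption \ref{A1} and a partition of unity,
\begin{equation}\label{sing}
|\langle\tilde b,L_I\rangle|\lesssim|I|^{1-H\beta}(1+\|X^I\|_\infty)\|\ell_I\|_{\cC^{\rho'}} .
\end{equation}
Since $1-H\beta\ge\gamma_*$, stopping $\psi$ and applying Kolmogorov's criterion gives (a).

(b) We may assume $\gamma<\gamma'<\gamma''<1-H\beta$. For $\tau_0\in(0,1]$, let $\zeta_0$ be the first time at which the running $\gamma$-H\"older seminorm of $\psi$, taken only over intervals of length at most $\tau_0$, reaches $1$. Then \eqref{scale} holds with $M=1$ for $\psi_{\cdot\wedge\zeta_0}+B$ on all such intervals. By \eqref{sing} and dyadic chaining, there is a random variable $\Xi$, with all moments bounded uniformly in $\tau_0$, such that $|\langle\tilde b_i,L_I\rangle|\le\Xi|I|^{\gamma''}$ for $I\subset[0,\zeta_0]$ and $|I|\le\tau_0$. Subdividing,
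\begin{equation}\label{long}
|\langle\tilde b_i,L_I\rangle|\le\Xi\bigl(|I|^{\gamma''}+|I|\tau_0^{\gamma''-1}\bigr)\qquad\text{for all }I\subset[0,\zeta_0].
\end{equation}
Put $\Xi'=1+\Xi+\|B\|_\infty$. Gronwall's inequality gives $|X|\lesssim\Xi'\tau_0^{\gamma'-1}$ on $[0,\zeta_0]$. Inserting this in the linear growth bound, we obtain $\osc_I\psi\le C\Xi'|I|^{\gamma'}$ for $I\subset[0,\zeta_0]$ with $|I|\le\tau_0$. On the event $\{C\Xi'<\tau_0^{\gamma-\gamma'}\}$, no stopping can therefore occur, and $[\psi]_{\gamma'}\le2\tau_0^{-2}$. The complement has probability $O(\tau_0^m)$ for every $m$. This proves (b).

(d) Choose $\tau_0$ by $\Lambda=\tau_0^{\gamma'-1}$. The preceding argument is unchanged, because the additional drift contributes at most $\Lambda|I|\le|I|^{\gamma'}$ when $|I|\le\tau_0$. So \eqref{long} holds on $[0,1]$ with probability tending to one. It remains to note that $\tau_0^{\gamma''-1}=o(\Lambda)$, that $\bar b$ is bounded on $J$, and that $\Xi$ and $[B]_{H/2}$ are tight.

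(c) The functions $b^k=b*p^{(1/k)}$ are smooth with linear growth, satisfy Assumption \ref{A1} uniformly, and converge to $b$ in $\cW^{-\rho}_{\loc}$. Let $X^k=\psi^k+B$ equal $X$ up to $\zeta$ and solve the equation with drift $b^k$ afterwards. By (b), a subsequence of $(X,W,B,\zeta,\psi^k)$ converges in law. In the limit, $W$ is a Brownian motion for the filtration generated by the limiting processes. The limit $X'=\psi'+B$ is regular and equals $X$ up to $\zeta$. For each $l$,
\[
\psi^k_t-\int_0^tb^l(X^k_u)\,du=\langle b-b^l,L^k_{t\wedge\zeta}\rangle+\langle b^k-b^l,L^k_t-L^k_{t\wedge\zeta}\rangle .
\]
The right side tends to zero in probability as $k,l\to\infty$, because $\|X^k\|_\infty$ and $\sup_t\|L_t^k\|_{\cC^{\rho'}}$ are tight. Letting $k\to\infty$ and then $l\to\infty$ shows that $X'$ is a solution. Taking $\zeta=0$ gives existence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
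We work on $C[0,1]$ with the augmented right-continuous canonical filtration. The local times, and hence $A^{b_i}$ and $B^i=X-A^{b_i}$, are adapted functionals of the path. A fractional Brownian motion and its driving Brownian motion generate the same filtration. So under $P_i$ the process $B^i$ is driven by a Brownian motion $W^i$ of the canonical filtration, and $X$ is regular. Note that $B^0-B^1=A^f$.

(i) If $P_0\wedge P_1=0$ there is nothing to prove. Otherwise let $\bar P$ be its normalization. We must show that $\bar P(D^c)=0$.

Girsanov's theorem for an absolutely continuous change of measure \cite[Theorem III.3.11]{JS} gives $W^i=\bar W^i+\int_0^\cdot u^i_tdt$, where $\bar W^i$ is a $\bar P$-Brownian motion. Here $u^i_tdt=d\langle W^i,\mathcal Z^i\rangle_t/\mathcal Z^i_{t-}$, and $\mathcal Z^i$ is the bounded density process of $\bar P$ with respect to $P_i$. By the Kunita--Watanabe inequality, and since $\inf_t\mathcal Z_t^i>0$, we have $u^i\in L^2[0,1]$, $\bar P$-a.s. Let $\bar B^i$ be driven by $\bar W^i$, and put $U=\bar W^0-\bar W^1$ and $\varphi=K(u^0-u^1)\in\cH$. Then
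\[
Y_t:=\int_0^tK(t,v)\,dU_v=\bar B^0_t-\bar B_t^1=A^f_t-\varphi_t .
\]
We claim that $U=0$. For a path $g$, put $V_n(g)=2^{-n}\sum_{I\in\mathcal I_n}(g_1^I)^2$. By Lemma \ref{apriori}(a), $V_n(A^f)\to0$. By Lemma \ref{gauss}(c), $V_n(\varphi)\lesssim2^{-n(1-\bar H)}\|\varphi\|_\cH^2\to0$. Thus $V_n(Y)\to0$ a.s. Moreover $V_n(Y)\le2V_n(\bar B^0)+2V_n(\bar B^1)$ is bounded in $L^2(\bar P)$, so $\bar EV_n(Y)\to0$.

On the other hand, let $I^-$ be the left half of $I$. The It\^o isometry and Lemma \ref{gauss}(a) give
\[
\bar EV_n(Y)\ge c\,\bar E\sum_{I\in\mathcal I_n}\int_{I^-}d\langle U\rangle\longrightarrow\frac c2\,\bar E\langle U\rangle_1 ,
\]
where the limit holds because $\langle U\rangle$ has a density bounded by $4$. Hence $U=0$, and $A^f=\varphi\in\cH$, $\bar P$-a.s.

Since $\bar P\ll P_0$, Theorem \ref{path}(ii) shows that $L_1$ vanishes on $S$, $\bar P$-a.s. Let $\zeta$ be the hitting time of $S$. Lemma \ref{pos}, applied under $P_0$, gives $\bar P(\zeta<1)=0$. It also gives $\bar P(\zeta=1)=0$, because $X_\zeta$ can take at most two values. This proves (i).

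(ii) We may assume $0\notin S$. Let $J$ be the component of $\R\setminus S$ containing $0$. Let $J_k\uparrow J$ be open intervals containing $0$ with compact closure in $J$, and let $\chi_k\in C_c^\infty(J)$ equal $1$ near $\bar J_k$. Then $\chi_kf\in\cW^s$. By Theorem \ref{path}(i), $A^{\chi_kf}\in\cH$ a.s.\ under both laws. The operator $K^{-1}$ is causal, so $Q=K^{-1}A^f$ is well defined and adapted before $S$ is hit, and square integrable up to the exit from each $J_k$. Put
\[
\zeta_k=\inf\Bigl\{t\le1:\ X_t\notin J_k\ \text{ or }\int_0^tQ_u^2\,du\ge k\Bigr\},\qquad\inf\emptyset=\infty .
\]
The events $D_k=\{\zeta_k=\infty\}$ increase to $D$, up to null sets of both laws. Define
\[
d\tilde P=\exp\Bigl(-\int_0^{\zeta_k\wedge1}Q\,dW^1-\frac12\int_0^{\zeta_k\wedge1}Q^2dt\Bigr)dP_1 .
\]
By Novikov's criterion, $\tilde P$ is a probability, and under it $\tilde W=W^1+\int_0^{\cdot\wedge\zeta_k}Q\,dt$ is a Brownian motion. The associated fractional Brownian motion $\tilde B$ equals $B^1+A^f=B^0$ up to $\zeta_k$. The process $A^{b_0}_{\cdot\wedge\zeta_k}+\tilde B$ is regular by Lemma \ref{apriori}(a). Up to $\zeta_k$, it equals $X$ and solves the equation with drift $b_0$.

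By Lemma \ref{apriori}(c) and Assumption \ref{A2}, the pair $(X,\tilde W)$ stopped at $\zeta_k$ has the same law under $\tilde P$ as the pair $(X,W^0)$ stopped at $\zeta_k$ has under $P_0$. Hence $\tilde P=P_0$ on $D_k$. Inverting the density gives \eqref{LR} on $D_k$, and we let $k\to\infty$.

(iii) By (i) and (ii), it suffices to show that $P_0(D^c)>0$ if $S\ne\emptyset$, and that $P_0(D)>0$ if $0\notin S$. For smooth bounded $g$, part (ii) shows that a solution with drift $b_0+\Lambda g$ has a law equivalent to $P_0$. So we may check both claims for such a solution. We use Lemma \ref{apriori}(d) and the fact that
\[
\sup_{0\le v\le1}\bigl(C_0v^{H/2}-\Lambda v/2\bigr)\longrightarrow0\qquad\text{as }\Lambda\to\infty .
\]
If $y\in S$, say with $y\geq0$, take $g=1$ and $J=[-1,y]$. For large $\Lambda$, with probability at least $1/2$, the path reaches $y$ before time $1$ without first reaching $-1$. The case $y<0$ is symmetric.

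If $0\notin S$, choose $J=[-d,d]$ disjoint from $S$, and let $g(y)=-\operatorname{sign}y$ for $|y|\ge d/2$. For large $\Lambda$, with probability at least $1/2$, the process $|X|$ cannot pass from $d/2$ to $d$, so the path belongs to $D$.
\end{proof}

\end{document}
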